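# A Polynomial-Size Feasibility Governor for Linear Systems with Well-Damped LQR Poles

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper introduces a governor that recovers almost all of the maximal controlled invariant set without the curse of dimensionality, provided that an associated Linear Quadratic Regulator (LQR) is well damped. It applies to stabilizable linear systems whose polytopic constraints bound both state and input and contain the origin in their interior. The governor solves one quadratic program per step. Its size is polynomial in the dimensions of the data, the aspect ratio of the constraints, the inverse accuracy $1/\epsilon$, and the inverse damping ratio of the LQR poles. The size bound does not depend on a prediction horizon or on the time constants of the plant. The closed loop satisfies the constraints and converges from every state in $1-2\epsilon$ times the maximal set. Its cost is within a factor $(1+\epsilon)^2$ of the infinite-horizon optimum under constraints tightened by $1-2\epsilon$. Damping is needed: for some lightly damped plants of order $n$, every lifted polyhedral approximation within a factor of two has $2^{\Omega(\sqrt n)}$ inequalities.

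## I. Introduction

Model Predictive Control (MPC) with a terminal constraint is feasible only at states that can reach the terminal set within the prediction horizon $N$ [1]. The Feasibility Governor (FG) of Skibik et al. [2] enlarges this region by adjusting the reference so that the state and reference stay in the feasible set $\Gamma_N$. That set is computed by polyhedral projection, which limits the method to small problems. The authors of [2] observe that $\Gamma_N$ appears to approach a limit, report an example in which ungoverned MPC needs $N=236$, and leave open the construction of an approximation that scales. The extended version [3] admits under-approximations of $\Gamma_N$, but does not bound the loss.

For every $N$, the region of attraction lies in the maximal controlled invariant set $\mathcal C_\infty$. Under standard conditions, the $N$-step sets converge to $\mathcal C_\infty$ exponentially [4], [5], and invariant approximations of any accuracy can be computed [6]. Lifted descriptions avoid the projection [7], [8]. In all of these results, the horizon needed for a given accuracy depends on the plant, since it has to span the slow transients. Explicit descriptions have a further drawback: verifying controlled invariance of a polytope given by inequalities is coNP-complete [9]. To our knowledge, no earlier approximation of $\mathcal C_\infty$ of arbitrary accuracy has a size that is both polynomial in the state dimension and independent of the time constants.

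In this paper, we show that the obstacle is lightly damped oscillation. Let $n$ be the state dimension, $\chi$ the aspect ratio of the constraints, and $\zeta$ the smallest damping ratio of the LQR that penalizes the constrained output. For stabilizable plants with bounded states and inputs, we construct a governor with

$$O\!\left(\frac{n^{10}\chi^2}{\epsilon^2\zeta^2}\,\log\frac{2n\chi}{\epsilon\zeta}\right)$$

prediction stages whose region of attraction contains $(1-2\epsilon)\mathcal C_\infty$. It therefore approximates the region of the FG for all horizons at once. Its cost is nearly that of infinite-horizon MPC with slightly tightened constraints. With box constraints, the size is polynomial for every chain of integrators and for every diffusion-type network described in Section VI. We also prove that, for polyhedral descriptions, the dependence on $1/\zeta$ cannot be removed or made polylogarithmic.

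Several ingredients come from earlier work. Coarsening time grids are used in [10], [11], and the safety of long Euler steps is related to the Euler auxiliary system [12]. The governor uses a tube [13] and an artificial equilibrium [14]. Lemma 1 adapts the Gramian bound of [15], and averaging over geometric waiting times is a discrete form of the Post–Widder construction [16]. The lower bound combines [17] with an encoding of Boolean vectors by periodic signals, in the spirit of [18]. The contribution is the approximation guarantee, which is uniform over all plants with given $n$, $\chi$ and $\zeta$, together with its converse.

*Notation:* The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $|\cdot|_\infty$ is the largest absolute entry. The Euclidean unit ball is $\mathcal B$. For a sequence $w$ and $p\in\{2,\infty\}$, $\|w\|_p$ is the $\ell_p$ norm of $t\mapsto\|w_t\|$. For a probability distribution $\nu$ on $\mathbb N$, $w[\nu]=\sum_t\nu(t)w_t$.

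## II. Problem Setting

Consider the system

$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k, \tag{1}$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^{n_u}$, $y_k\in\mathbb R^{n_y}$, and the constraint $y_k\in\mathcal Y$ for all $k\in\mathbb N$.

**Assumption 1.** The pair $(A,B)$ is stabilizable, and $[C\ \ D]$ has full column rank.

**Assumption 2.** The set $\mathcal Y$ is a polytope with $n_c$ facets, and $\mathcal B\subseteq\mathcal Y\subseteq\chi\mathcal B$.

Any polytope with the origin in its interior satisfies Assumption 2 after scaling. For a symmetric box, dividing each output by its bound gives $\chi=\sqrt{n_y}$.

Let $v\mapsto(\bar x_v,\bar u_v)$ be a linear one-to-one parameterization of the equilibria, and let $\bar y_v=C\bar x_v+D\bar u_v$. Fix $\epsilon\in(0,1/2)$ and define the admissible references

$$\mathcal R_\epsilon=\{v\mid \bar y_v\in(1-\epsilon)\mathcal Y\}.$$

The set $\mathcal C_\infty$ consists of the states from which some input keeps $y_k\in\mathcal Y$ forever. Our performance benchmark is

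$$J_\epsilon^\star(x_0,r)=\inf\Big\{\sum_{k\ge0}\|y_k-\bar y_r\|^2\ \Big|\ (1),\ \ y_k\in(1-2\epsilon)\mathcal Y\ \ \forall k\Big\}.$$

**Control Objectives:** For every $x_0\in(1-2\epsilon)\mathcal C_\infty$ and $r\in\mathcal R_\epsilon$, we seek

- *Safety:* $y_k\in\mathcal Y$ for all $k$;
- *Convergence:* $x_k\to\bar x_r$;
- *Performance:* $\sum_k\|y_k-\bar y_r\|^2\le(1+\epsilon)^2J^\star_\epsilon(x_0,r)$.

**Remark 1.** The stage cost and the constraints refer to the same output. Weights $Q,R\succ0$ are covered by taking $y=(Q^{1/2}x,R^{1/2}u)$. The choice of weights affects both $\chi$ and the damping defined next.

## III. Control Strategy

The primary controller is the LQR for the stage cost $\|y\|^2$. By Assumption 1, the Riccati equation has a stabilizing solution $P\succ0$, with gain $K=(D^TD+B^TPB)^{-1}(B^TPA+D^TC)$. Let $A_K=A-BK$ and $C_K=C-DK$. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A_K$ in order of nonincreasing modulus, and define

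$$\delta_i=1-|\lambda_i|,\qquad \Delta=\operatorname{diag}(\delta_1,\dots,\delta_n),\qquad \zeta=\min_i\frac{1-|\lambda_i|}{|1-\lambda_i|}\in(0,1].$$

For a rapidly sampled continuous-time pole, this quotient is close to the usual damping ratio. A positive real pole has quotient one, however slow it is.

From now on we use state coordinates in which $P=I$ and $A_K$ is in real Schur form, with its eigenvalues in the above order. The Riccati equation then gives

$$A_K^TA_K+C_K^TC_K=I,\qquad A_K^TB+C_K^TD=0. \tag{2}$$

The next lemma shows that $\Delta$ normalizes all time scales simultaneously.

**Lemma 1.** Let $L=4n^{3/2}$. Under Assumption 1,

- (a) $\|C_K\Delta^{-1/2}\|\le\sqrt{2n}$;
- (b) $\|\Delta^{-1/2}(A_K-I)\Delta^{-1/2}\|\le 5n/(2\zeta)$;
- (c) $\sum_{t\ge0}\|C_KA_K^t\Delta^{1/2}\|\le L$.

*Proof.* A block-diagonal unitary matrix, which commutes with $\Delta$, makes $A_K$ upper triangular. We work in these complex coordinates. By (2), $A_K$ is a contraction. Note that $\delta_i\le1-|\lambda_i|^2\le2\delta_i$.

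(a) By (2), the $i$th column of $C_K$ has squared norm at most $1-|\lambda_i|^2$. Hence $\|C_K\Delta^{-1/2}\|_F^2\le2n$.

(b) Every $2\times2$ principal submatrix $U$ of $A_K$ is a contraction. For $i<l$, the inequality $\det(I-U^*U)\ge0$ gives

$$|(A_K)_{il}|^2\le(1-|\lambda_i|^2)(1-|\lambda_l|^2)\le4\delta_i\delta_l.$$

The matrix in (b) thus has a diagonal part of norm $1/\zeta$ and an off-diagonal part of Frobenius norm at most $\sqrt2\,n$.

(c) Let $W_i(x)=\sum_{l\ge i}|x_l|^2$ and $g_i(x)=W_i(x)-W_i(A_Kx)$, with $g_{n+1}=0$. The trailing blocks of $A_K$ are contractions, so $\sqrt{g_i}$ is a seminorm. With $e_i$ the $i$th unit vector, triangularity gives $g_i(x_ie_i)=(1-|\lambda_i|^2)|x_i|^2$ and $g_i(x-x_ie_i)\le g_{i+1}(x)$. By the triangle inequality,

$$\delta_i|x_i|^2\le2g_i(x)+2g_{i+1}(x). \tag{3}$$

Along the orbit $A_K^tx$, the right side telescopes. Summing over $t$ and $i$ yields $\sum_t\|\Delta^{1/2}A_K^tx\|^2\le4n\|x\|^2$.

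The order of the eigenvalues was not used, so the same bound holds for $A_K^*$ after reversing the coordinates. Therefore $\sum_t\|A_K^t\Delta^{1/2}\|_F^2\le4n^2$. Moreover, $\sum_t\|C_KA_K^t\|_F^2=n$ by (2). Separating even and odd powers, the sum in (c) is at most

$$\sum_t\big(\|C_KA_K^t\|+\|C_KA_K^{t+1}\|\big)\|A_K^t\Delta^{1/2}\|\le2\sqrt n\cdot2n$$

by the Cauchy–Schwarz inequality. ∎

This normalization controls every bounded trajectory, whichever input generates it.

**Lemma 2.** For a bounded trajectory of (1), let $a_t=\|\Delta^{1/2}x_t\|$ and $b_t=\|\Delta^{-1/2}(x_{t+1}-x_t)\|$. Then, for $p\in\{2,\infty\}$,

$$\|a\|_p\le L\|y\|_p,\qquad \|b\|_p\le(3n/\zeta)\,L\|y\|_p .$$

*Proof.* By (2), $x_t=A_K^Tx_{t+1}+C_K^Ty_t$ for any input. Since $x$ is bounded and $A_K$ is Schur, $x_t=\sum_{l\ge0}(A_K^T)^lC_K^Ty_{t+l}$. The first bound follows from Lemma 1(c) and Young's inequality. The second follows from $x_{t+1}-x_t=(I-A_K^T)x_{t+1}-C_K^Ty_t$ and Lemma 1(a), (b). ∎

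## IV. The Multiscale Feasibility Governor

By Lemma 2, the $i$th normalized coordinate barely moves over times much shorter than $\zeta/\delta_i$. Averaged over times much longer than $1/\delta_i$, it is nearly in steady state. The governor therefore needs fine resolution only near the $n$ time constants $1/\delta_i$, and it can skip the scales between them.

### A. Governor Design

Let

$$\Lambda=\left\lceil\frac{200\,\chi\,n^{9/2}}{\epsilon\zeta}\right\rceil,\qquad m=4\Lambda^2+2,$$

$$\mathcal K=\big\{2^l\ \big|\ l\in\mathbb Z,\ \ \tfrac12\Lambda^{-2}<2^l\delta_i<2\Lambda^2\text{ for some }i\big\}.$$

List the elements of $\mathcal K$ in increasing order, each repeated $m$ times, as $\sigma_0\le\dots\le\sigma_{M-1}$. Set $\sigma_M=\sigma_{M-1}$ and define the step lengths $h_j=1+\sigma_j$. Then

$$M\le n\,(4\Lambda^2+2)(4\log_2\Lambda+3),\qquad h_M\delta_1\ge\Lambda^2. \tag{4}$$

The governor has a state $s\in\mathbb R^n$. Given $s$ and $r$, it solves the quadratic program (QP)

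$$V(s,r)=\min_{\xi,\mu,\rho,v}\ \sum_{j=0}^{M}h_j\Big(\|C\xi_j+D\mu_j-\bar y_r\|^2+\frac{L^2}{\epsilon}\|\rho_j\|^2\Big) \tag{5a}$$

subject to, for $j=0,\dots,M$,

$$\xi_{j+1}=\xi_j+h_j\big((A-I)\xi_j+B\mu_j+\Delta^{1/2}\rho_j\big), \tag{5b}$$

$$C\xi_j+D\mu_j\in(1-\epsilon)\mathcal Y,\qquad |\rho_j|_\infty\le\epsilon/(4n^2), \tag{5c}$$

$$\xi_0=s,\qquad(\xi_M,\mu_M)=(\bar x_v,\bar u_v),\qquad\xi_{M+1}=\bar x_r. \tag{5d}$$

Equation (5b) is a forward Euler step of length $h_j$ with a small residual $\rho_j$. As in the FG, $v$ is an auxiliary reference. With $(\mu_0^\star,\rho_0^\star)$ taken from the minimizer at $(s_k,r_k)$, the control law is

$$u_k=\mu_0^\star-K(x_k-s_k),\qquad s_{k+1}=As_k+B\mu_0^\star+\Delta^{1/2}\rho_0^\star,\qquad s_0=x_0. \tag{6}$$

### B. Properties

Let $\mathcal F$ be the set of $s$ for which (5) is feasible. It is the same for all $r\in\mathcal R_\epsilon$, and the closed loop is safe and convergent from every point of $\mathcal F$ (Theorem 1). The main result (Theorem 2) is that

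$$(1-2\epsilon)\,\mathcal C_\infty\subseteq\mathcal F\subseteq\mathcal C_\infty$$

and that the performance objective holds. Adding $n$ convex quadratic constraints gives an exactly controlled invariant approximation (Theorem 3). Theorem 4 shows that the size must depend on the damping.

### C. Implementation

The offline work is one Riccati equation and one Schur decomposition. No polyhedral set is computed. The QP has the banded structure of ordinary MPC, with $O(M(n+n_u))$ variables and $(M+1)(n_c+2n)$ inequalities. Size always refers to these counts; we make no claim about numerical conditioning.

Unlike the FG of [2], the governor acts on the LQR loop rather than on a fixed MPC. A governor that keeps a fixed MPC feasible cannot leave the projection of $\Gamma_N$ onto the state space.

## V. Theoretical Analysis

Assumptions 1 and 2 hold throughout this section.

### A. Safety and Recursive Feasibility

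**Theorem 1 (Safety & Convergence).** The set $\mathcal F$ does not depend on $r\in\mathcal R_\epsilon$. If $x_0\in\mathcal F$ and $r_k\in\mathcal R_\epsilon$ for all $k$, then (6) gives $s_k\in\mathcal F$ and $y_k\in\mathcal Y$ for all $k$. If $r_k=r$ for all large $k$, then $x_k\to\bar x_r$. If $r_k=r$ for all $k$, then

$$\sum_{k\ge0}\|y_k-\bar y_r\|^2\le(1+\epsilon)V(x_0,r). \tag{7}$$

*Proof.* The reference enters the constraints only through $\rho_M=h_M^{-1}\Delta^{-1/2}(\bar x_r-\bar x_v)$. Lemma 2, applied to a constant trajectory, and (4) give $\|\rho_M\|\le2\chi L\Lambda^{-2}\le\epsilon/(4n^2)$ for all $r,v\in\mathcal R_\epsilon$. Hence feasibility does not depend on $r$.

Let $\omega_j=(\xi_j,\mu_j,\rho_j)$ be optimal at $(s_k,r)$, and put $\omega_{M+1}=(\bar x_r,\bar u_r,0)$. Write (5b) as $\xi_{j+1}=\xi_j+h_jF(\omega_j)$, where $F$ is linear and $F(\omega_{M+1})=0$. Define

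$$\tilde\omega_j=(1-1/h_j)\,\omega_j+(1/h_j)\,\omega_{j+1}\quad(j\le M),\qquad\tilde\xi_{M+1}=\bar x_r .$$

Then $\tilde\xi_j=\xi_j+F(\omega_j)$ for all $j$. Consequently $\tilde\xi_0=s_{k+1}$ and

$$\tilde\xi_{j+1}-\tilde\xi_j=(h_j-1)F(\omega_j)+F(\omega_{j+1})=h_jF(\tilde\omega_j).$$

Since $h_j\ge1$, convexity preserves (5c), and $(\tilde\xi_M,\tilde\mu_M)$ is again an equilibrium. Thus $s_{k+1}\in\mathcal F$. Let $\ell$ be the bracketed stage cost in (5a). It is convex and vanishes at $\omega_{M+1}$, so

$$V(s_{k+1},r)\le\sum_{j=0}^M\big((h_j-1)\ell(\omega_j)+\ell(\omega_{j+1})\big)=V(s_k,r)-\ell(\omega_0). \tag{8}$$

Let $\rho(k)$ denote $\rho_0^\star$ at time $k$, and let $\eta_k=Cs_k+D\mu_0^\star$. The error $d=x-s$ satisfies

$$d_{k+1}=A_Kd_k-\Delta^{1/2}\rho(k),\qquad d_0=0,\qquad y_k=\eta_k+C_Kd_k. \tag{9}$$

By (5c), $\|\rho(k)\|\le\epsilon/L$. Lemma 1(c) gives $\|C_Kd_k\|\le\epsilon$, and so $y_k\in(1-\epsilon)\mathcal Y+\epsilon\mathcal B\subseteq\mathcal Y$.

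Once the reference is constant, (8) makes $\eta_k-\bar y_r$ and $\rho(k)$ square summable. Then $d_k\to0$ and $y_k\to\bar y_r$, so $x_k\to\bar x_r$ by Assumption 1. If the reference is constant from the start, Young's inequality and (8) give

$$\|y-\bar y_r\|_2^2\le\big(\|\eta-\bar y_r\|_2+L\|\rho\|_2\big)^2\le(1+\epsilon)\Big(\|\eta-\bar y_r\|_2^2+\frac{L^2}{\epsilon}\|\rho\|_2^2\Big)\le(1+\epsilon)V(x_0,r).\qquad ∎$$

### B. Region of Attraction and Performance

We now turn an arbitrary trajectory into a feasible point of (5) by averaging it over a random partition of the time axis. The first step is a smoothing estimate.

**Lemma 3.** Let $Z$ be the sum of $m\ge3$ independent geometric variables on $\{0,1,\dots\}$ with mean $\sigma>0$. Let $Z'$ be $\mathbb N$-valued and independent of $Z$. For every bounded vector sequence $w$,

$$\sigma^2\big\|\mathbb E[w_{Z+Z'+1}-w_{Z+Z'}]\big\|^2\le\frac{\mathbb E\|w_{Z+Z'}\|^2}{m-2}.$$

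*Proof.* Put $\vartheta=\sigma/(1+\sigma)$. The law of $Z$ is $\pi_m(z)=\binom{z+m-1}{m-1}(1-\vartheta)^m\vartheta^z$. With $X(z)=(m-1)/(z+m-1)$ and $\pi_m(-1)=0$, cancellation of binomial coefficients gives

$$\frac{\pi_m(z-1)}{\pi_m(z)}=\frac{1-X(z)}{\vartheta},\qquad X\pi_m=(1-\vartheta)\pi_{m-1},\qquad X^2\pi_m\le\frac{m-1}{m-2}(1-\vartheta)^2\pi_{m-2}.$$

Hence $X(Z)$ has mean $1-\vartheta$ and variance at most $(1-\vartheta)^2/(m-2)$. By the first identity, the expected difference in the lemma equals $\vartheta^{-1}\mathbb E[(1-\vartheta-X(Z))\,w_{Z+Z'}]$. The result follows from the Cauchy–Schwarz inequality and $(1-\vartheta)/\vartheta=1/\sigma$. ∎

For a sequence indexed by the stages $j<M$, let $\|w\|_{h,\infty}=\max_j\|w_j\|$ and $\|w\|_{h,2}=(\sum_jh_j\|w_j\|^2)^{1/2}$.

**Lemma 4.** Let $(x_t,u_t,y_t)$ be a bounded trajectory of (1), and let $\kappa=\epsilon/(8\chi n^2)$. There are probability distributions $\nu_j$ with $\sum_{j<M}h_j\nu_j(t)\le1$ for all $t$, and a solution of (5b) for $j<M$ with $\xi_0=x_0$ and $\xi_M=0$, such that $e_j=C\xi_j+D\mu_j-y[\nu_j]$ satisfies

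$$\|e\|_{h,p}\le\kappa\|y\|_p,\qquad\|\rho\|_{h,p}\le\kappa\|y\|_p,\qquad p\in\{2,\infty\}.$$

*Proof.* *Step 1: Averaging.* Let $T_0=0$ and $T_{j+1}=T_j+H_j$, where the $H_j$ are independent and geometric on $\{1,2,\dots\}$ with means $h_j$. Let $\nu_j$ be the law of $T_{j+1}-1$. Since $\mathbb P(H_j>l)=h_j\mathbb P(H_j=l+1)$,

$$\mathbb P(T_j\le t<T_{j+1})=h_j\nu_j(t). \tag{10}$$

These events are disjoint in $j$, so $\sum_jh_j\nu_j(t)\le1$. By Jensen's inequality, for a scalar sequence $w\ge0$, the stage sequences $w[\nu_j]$ and $(w^2[\nu_j])^{1/2}$ both have $\|\cdot\|_{h,p}$ norm at most $\|w\|_p$.

Define

$$\check x_j=\mathbb E\,x_{T_j},\qquad\hat x_j=x[\nu_j],\qquad\hat u_j=u[\nu_j],\qquad\hat f_j=(A-I)\hat x_j+B\hat u_j .$$

Thus $\hat f_j$ is the $\nu_j$-average of $x_{t+1}-x_t$. Summing these increments over $[T_j,T_{j+1})$ and using (10) gives the first identity below. The second follows from it, because $\check x_{j+1}=\hat x_j+\hat f_j$:

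$$\check x_{j+1}=\check x_j+h_j\hat f_j,\qquad\hat x_j=\check x_j+\sigma_j\hat f_j. \tag{11}$$

*Step 2: The candidate.* For each coordinate $i$, let $j_i$ be the first stage with $\sigma_{j}\delta_i\ge\Lambda^2$. By the definition of $\mathcal K$, $j_i<M$ and $\sigma_{j_i}\delta_i<2\Lambda^2$. Set $\xi_M=0$ and

$$\xi_{j,i}=\begin{cases}\check x_{j,i},&j\le j_i,\\ \hat x_{j,i},&j_i<j<M.\end{cases}$$

Then $\xi_0=x_0$. For $j<M$, put

$$\theta_j=\xi_j-\hat x_j,\qquad\mu_j=\hat u_j-K\theta_j,\qquad\phi_j=(\xi_{j+1}-\xi_j)/h_j-\hat f_j .$$

Equation (5b) then holds with

$$\Delta^{1/2}\rho_j=\phi_j-(A_K-I)\theta_j,\qquad\text{and}\qquad e_j=C_K\theta_j. \tag{12}$$

*Step 3: Bound on $\theta$.* By (11), $\theta_{j,i}=-\sigma_j\hat f_{j,i}$ for $j\le j_i$, and $\theta_{j,i}=0$ otherwise. Fix $j$ and split the coordinates with $j\le j_i$ into two groups.

- If $\sigma_j\delta_i\le\Lambda^{-2}$, then $\delta_i^{1/2}|\theta_{j,i}|\le\Lambda^{-2}\delta_i^{-1/2}|\hat f_{j,i}|$. These coordinates contribute at most $\Lambda^{-2}b[\nu_j]$ to $\|\Delta^{1/2}\theta_j\|$.
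- If some coordinate has $\Lambda^{-2}<\sigma_j\delta_i<2\Lambda^2$, then $\sigma_j/2\in\mathcal K$. So $T_{j+1}-1$ contains $m$ independent summands $H_l-1$ of mean $\sigma_j/2$. Lemma 3 with $w=\Delta^{1/2}x$ gives $\sigma_j\|\Delta^{1/2}\hat f_j\|\le\Lambda^{-1}(a^2[\nu_j])^{1/2}$, which bounds the contribution of this whole group.

By Step 1, Lemma 2 and $\Lambda\ge3n/\zeta$,

$$\|\Delta^{1/2}\theta\|_{h,p}\le\Lambda^{-2}\|b\|_p+\Lambda^{-1}\|a\|_p\le2L\Lambda^{-1}\|y\|_p. \tag{13}$$

*Step 4: Bound on $\phi$.* By (11),

$$h_j\phi_j=(\xi_{j+1}-\check x_{j+1})-(\xi_j-\check x_j).$$

Hence $\phi_{j,i}=0$ for $j<j_i$. For $j\ge j_i$ we have $h_j\delta_i\ge\Lambda^2$. The second bracket is nonzero in coordinate $i$ only if $j>j_i$, and in that case $h_{j-1}\delta_i\ge\Lambda^2$ as well. Therefore

$$\delta_i^{-1/2}|\phi_{j,i}|\le\Lambda^{-2}\delta_i^{1/2}\Big(|\hat x_{j+1,i}|+|\check x_{j+1,i}|+|\hat x_{j,i}|+\frac{h_{j-1}}{h_j}|\check x_{j,i}|\Big),$$

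where $\hat x_M:=0$ and the last term is absent for $j=0$.

Both $\Delta^{1/2}\hat x_j$ and $\Delta^{1/2}\check x_{j+1}$ are $\nu_j$-averages, of $\Delta^{1/2}x_t$ and $\Delta^{1/2}x_{t+1}$ respectively. Each therefore has $\|\cdot\|_{h,p}$ norm at most $\|a\|_p$. Because $h_j$ is nondecreasing, neither of the shifts $w_j\mapsto w_{j+1}$ and $w_j\mapsto(h_{j-1}/h_j)w_{j-1}$ increases these norms. Thus

$$\|\Delta^{-1/2}\phi\|_{h,p}\le4L\Lambda^{-2}\|y\|_p. \tag{14}$$

*Step 5: Conclusion.* Combining (12)–(14) with Lemma 1(a), (b),

$$\|e\|_{h,p}\le\frac{2\sqrt{2n}\,L}{\Lambda}\|y\|_p,\qquad\|\rho\|_{h,p}\le\Big(\frac4\Lambda+\frac{5n}{\zeta}\Big)\frac L\Lambda\|y\|_p .$$

Both factors are at most $6nL/(\zeta\Lambda)=24n^{5/2}/(\zeta\Lambda)\le\kappa$. ∎

**Theorem 2 (Region of Attraction & Performance).** Under Assumptions 1 and 2, the QP (5), whose number of stages is bounded by (4), satisfies

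$$(1-2\epsilon)\,\mathcal C_\infty\subseteq\mathcal F\subseteq\mathcal C_\infty .$$

For every $x_0\in(1-2\epsilon)\mathcal C_\infty$ and every constant $r\in\mathcal R_\epsilon$, the law (6) achieves all three control objectives.

*Proof.* Theorem 1 gives $\mathcal F\subseteq\mathcal C_\infty$. Let $x_0\in(1-2\epsilon)\mathcal C_\infty$, and take any trajectory from $x_0$ with $y_t\in(1-2\epsilon)\mathcal Y$ for all $t$. It is bounded by Assumption 1, and $\|y-\bar y_r\|_\infty\le2\chi$.

Apply Lemma 4 to the deviation of this trajectory from $(\bar x_r,\bar u_r)$, and add the equilibrium back. Complete the result with $v=r$ and $\rho_M=0$. Then (5b) and (5d) hold. For $j<M$, both $\|e_j\|$ and $\|\rho_j\|$ are at most $2\chi\kappa=\epsilon/(4n^2)$. Since $y[\nu_j]\in(1-2\epsilon)\mathcal Y$ by convexity and $\mathcal B\subseteq\mathcal Y$, (5c) also holds. Hence $x_0\in\mathcal F$, and Theorem 1 gives safety and convergence.

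The last stage of this candidate costs nothing. Lemma 4 with $p=2$ and Jensen's inequality give

$$V(x_0,r)\le\Big((1+\kappa)^2+\frac{L^2\kappa^2}{\epsilon}\Big)\|y-\bar y_r\|_2^2\le(1+\epsilon)\|y-\bar y_r\|_2^2 .$$

Taking the infimum over trajectories and using (7) proves the performance bound. ∎

The polytope $\mathcal F$ is invariant for the governor state. A small enlargement makes it invariant for the plant state.

**Theorem 3 (Controlled Invariance).** There is an intersection $\mathcal E$ of $n$ convex quadratic constraints such that $\mathcal S=(\mathcal F+\mathcal E)/(1+3n\epsilon)$ is controlled invariant for (1) under the constraint $y\in\mathcal Y$, and

$$\frac{1-2\epsilon}{1+3n\epsilon}\,\mathcal C_\infty\subseteq\mathcal S\subseteq\mathcal C_\infty .$$

*Proof.* In the coordinates used in the proof of Lemma 1, let $E_i=\sum_{l\ge i}W_l$ and

$$\mathcal E=\{d\text{ real}\mid\delta_iE_i(d)\le\tfrac92\epsilon^2,\ \ i=1,\dots,n\}.$$

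Put $N_i(d)^2=\sum_{l\ge i}\delta_l|d_l|^2$. By (3), $E_i(A_Kd)\le E_i(d)-N_i(d)^2/4$. Since the $\delta_l$ are nondecreasing, $N_i^2$ is a nonnegative combination of the $W_l$. This gives $N_i(A_Kd)\le N_i(d)$. Also, $N_i^2\ge\delta_iE_i/n$.

The form $E_i$ is diagonal with weights at most $n$. So for $d^+=A_Kd-\Delta^{1/2}\rho$ with $\|\rho\|\le\epsilon/L$,

$$E_i(d^+)\le E_i(d)-\tfrac14N_i(d)^2+2nN_i(d)\|\rho\|+n\|\rho\|^2\le\Big(1-\frac{\delta_i}{8n}\Big)E_i(d)+\frac{9\epsilon^2}{16n}.$$

Thus $\mathcal E$ is invariant under (9). On $\mathcal E$ we have $\|\Delta^{1/2}d\|^2\le\frac92n\epsilon^2$, so $\|C_Kd\|\le3n\epsilon$ by Lemma 1(a).

From $x=s+d\in\mathcal F+\mathcal E$, the input (6) with $r=0$ therefore keeps the state in $\mathcal F+\mathcal E$, with $y\in(1+3n\epsilon)\mathcal Y$. Scaling proves invariance, and the inclusions follow from Theorem 2. ∎

### C. Necessity of Damping

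The extension complexity of a polyhedron is the smallest number of inequalities in any polyhedron that projects onto it. It bounds from below the size of every linearly constrained MPC or governor with that feasible set. We use the following result of Braun, Fiorini, Pokutta and Steurer [17]. Let

$$\mathrm{COR}_q=\operatorname{conv}\{bb^T\mid b\in\{0,1\}^q\},$$

$$\mathcal Q_q=\{X\in\mathbb R^{q\times q}\mid\langle2\operatorname{diag}(a)-aa^T,X\rangle\le1\ \ \forall a\in\{0,1\}^q\}.$$

For each fixed $\gamma\ge1$, every polyhedron that contains $\mathrm{COR}_q$ and is contained in $\gamma\mathcal Q_q$ has extension complexity $2^{\Omega(q)}$.

**Theorem 4 (Lower Bound).** For every large $q$, there is a controllable system of order $n=2(q^2+1)$ that satisfies Assumptions 1 and 2 with

$$n_c=4n+2,\qquad\chi\le q^2\sqrt{2n+1},\qquad\zeta\ge\tfrac14(8q)^{-q-1},$$

such that every polyhedron $\mathcal G$ with $\frac12\mathcal C_\infty\subseteq\mathcal G\subseteq\mathcal C_\infty$ has extension complexity $2^{\Omega(q)}$.

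*Proof.* Let $\psi(a,X)=\sum_ia_iX_{ii}-\sum_{i\ne l}a_ia_lX_{il}$. For binary $a$, this is the functional that defines $\mathcal Q_q$. For binary $a$ and $b$, $\psi(a,bb^T)=2a^Tb-(a^Tb)^2$. By multilinearity, $\psi\in[-q^2,1]$ on $[0,1]^q\times\mathrm{COR}_q$.

Let $\omega_i=\frac\pi2(8q)^{-i}$ and $a_i(t)=\sin^2(t\omega_i)$ for $i=1,\dots,q$. Then $\psi(a(t),X)$ is a combination of cosines at the $q^2+1$ frequencies $0$, $2\omega_i$ and $2\omega_i\pm2\omega_l$ with $i<l$. Its coefficients are linear in $X$, and their absolute values sum to at most $q^2$ when $|X|_\infty\le1$. Hence

$$\psi(a(t),X)=c\,O^t\,\Phi X,$$

where $O$ is block diagonal with $2\times2$ rotations, $c=(1,0,1,0,\dots)$, and $\Phi$ is linear with $\|\Phi X\|\le q^2$ for $|X|_\infty\le1$.

With $T=(8q)^{q+1}$ and $\alpha=1-1/(2T)$, take

$$A=\alpha O,\qquad B=\beta I,\qquad\beta=(1-\alpha)/n,\qquad y=(cx,x,u),$$

$$\mathcal Y=[-q^2,1]\times[-q^2,q^2]^n\times[-1,1]^n .$$

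Here $A_K=(I+\beta^2P)^{-1}A$, so $|\lambda_i|\le\alpha$ and $\zeta\ge1/(4T)$.

If $X\in\mathrm{COR}_q$, the zero input is admissible from $\Phi X$. Thus $\Phi X\in\mathcal C_\infty$.

Conversely, suppose that $|X|_\infty\le1$ and $\Phi X\in\mathcal C_\infty$. Admissible inputs change $cx_t$ by at most $\|c\|\beta\sqrt n/(1-\alpha)\le1$. Hence $\alpha^t\psi(a(t),X)\le2$ for all $t$. Given a binary $a$, choose $t=\sum_la_l(8q)^l\le T$, so that $\alpha^t\ge1/2$. Modulo $\pi$,

$$t\omega_i=\tfrac\pi2(a_i+\varepsilon_i),\qquad0\le\varepsilon_i\le1/(8q-1).$$

This gives $|a_i(t)-a_i|\le1/(2q^2)$, and so $\psi(a,X)\le\psi(a(t),X)+1\le5$. Thus $X\in5\mathcal Q_q$.

It follows that $\{X\mid|X|_\infty\le1,\ \frac12\Phi X\in\mathcal G\}$ lies between $\mathrm{COR}_q$ and $10\mathcal Q_q$. Its extension complexity exceeds that of $\mathcal G$ by at most $2q^2$, and [17] completes the proof. ∎

In this family, $n$, $n_c$, $\chi$ and $\log(1/\zeta)$ are all polynomial in $q$. No size bound that is polynomial in these four quantities can therefore hold for polyhedral approximations, even at $\epsilon=1/4$.

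## VI. Examples

We give two families whose damping is bounded below regardless of their time constants.

*Chains of integrators.* Let $x_i^+=x_i+t_sx_{i+1}$ for $i<n$ and $x_n^+=x_n+t_su$, with arbitrary symmetric bounds on each state and on the input. Scale each output by its bound, so that $\chi=\sqrt{n+1}$.

By the symmetric root locus [19], every nonzero LQR pole $\lambda$ makes $\omega=2-\lambda-1/\lambda$ a root of a degree-$n$ polynomial with positive coefficients. Such a root has $|\arg\omega|\ge\pi/n$. A direct calculation gives

$$1-\cos\arg\omega=\frac{(1-|\lambda|)^2}{|1-\lambda|^2}\,(1+\cos\arg\lambda).$$

Therefore $\zeta\ge\sin(\pi/(2n))\ge1/n$, and $M=O(n^{13}\epsilon^{-2}\log(n/\epsilon))$ for every sampling time and all bounds. For the double integrator of [2] with this scaling, $\zeta\ge1/\sqrt2$ for all three constraint sets considered there.

*Diffusion-type networks.* Let $A=A^T\succeq0$, let $B$ be any matrix for which $(A,B)$ is stabilizable, and let $y=(x,u)$ be constrained to the unit box. This includes sampled heat flow on a graph with equal capacities and arbitrary actuator placement.

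Suppose that $A_Kx=\lambda x$ with $\lambda\ne0$ and $x\ne0$, and put $w=Px$. The Riccati equation gives $w=x+\lambda Aw$ and $\lambda x=Ax-\lambda BB^Tw$. Eliminating $x$,

$$w^*(I+A^2+BB^T)w=(\lambda+1/\lambda)\,w^*Aw .$$

So $\lambda+1/\lambda$ is real and positive, and $|\lambda|<1$ forces $\lambda\in(0,1)$. Hence $\zeta=1$. The number of stages is polynomial in $n$, $n_u$ and $1/\epsilon$, however stiff the network is.

## VII. Conclusions

For stabilizable linear systems with bounded polytopic constraints, one QP recovers $1-2\epsilon$ times the maximal controlled invariant set and nearly the optimal cost under tightened constraints. Its size is polynomial in the dimensions, $\chi$, $1/\epsilon$ and $1/\zeta$, with a bound that is independent of the horizon and of the time constants. For lightly damped plants, polyhedral approximations can need $2^{\Omega(\sqrt n)}$ inequalities.

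The constants in (4) are far too large for direct use, and we have not tested the governor numerically. Recursive feasibility and safety for a constant reference hold for any steps $h_j\ge1$, so much coarser grids can be tried without risk to the constraints. Future work includes lowering the exponents and treating plants with only a few lightly damped modes.
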